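\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathrm{A}}
\newcommand{\Boxc}{\Box^{c}}
\newcommand{\f}{\varphi}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\topo}{\mathcal{T}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\BS}{\mathit{BS4}_{\A,c}}

\title{A Short Completeness Proof for\\ Relevant Topological Evidence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relevant Topological Evidence Logic extends the basic relevant logic $\mathsf{B}$
with operators for interior and interior of complement and with a global modality.
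Sedl\'ar has shown that his system $\BS$ is sound and complete for Routley--Meyer
up-spaces, using a canonical model of prime theories. In this article, we give a
shorter, self-contained proof of the same theorem. The countermodel to an
unprovable formula is read off the finite distributive lattice generated by its
subformulas and their negations, so that no extension lemma for theories and no
compactness argument is needed. The countermodel has at most $2^{2n+1}$ points,
where $n$ is the number of subformulas. It follows that $\BS$ has the finite model
property and is decidable.
\end{abstract}

\section{Introduction}

Topological Evidence Logic (TEL) treats pieces of evidence as open sets, and counts
a hypothesis as coherently justified when it includes a dense open set
\cite{Baltag}. Sedl\'ar \cite{Sedlar} has recently carried this idea over to
relevant logic. His language has an interior operator $\Box$, an
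interior-of-complement operator $\Boxc$ and a global modality $\A$, and it expresses
coherent justification of $\f$ by $\A\neg\Boxc\Box\f$. His main theorem
\cite[Section~6]{Sedlar} says that a Hilbert-style system $\BS$ proves exactly the
formulas valid in all Routley--Meyer up-spaces. The fragment without $\Box$ and
$\Boxc$ answers a question of Standefer and French \cite{StandeferFrench}.

The proof in \cite{Sedlar}, which is the only one we know of, uses prime theories.
It rests on a pair extension lemma, on a construction of witnesses for false
implications that applies this lemma twice, and on a compactness lemma for the
topological operators. The model is `anchored' by infinitely many formulas of the
forms $\A\f$ and $\neg\A\f$. Decidability is left as an open problem.

In this article, we \emph{prove the theorem without using theories}. We work with
the finitely many join-prime elements of a finite lattice of formulas. Each element
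$a$ of this lattice is a join of primes $y$, and each element $b$ is a meet of
elements $\bar z$, where $\bar z$ is the largest element not above the prime $z$.
The axioms of $\mathsf{B}$ then give
\[
a \to b \;=\; \bigwedge \{\, y \to \bar z \mid y \leq a,\ z \nleq b \,\}.
\]
So the witnesses for a false implication need not be constructed: they index a
conjunct that fails. The anchor is a single formula, which reduces each modal case
of the Truth Lemma to a short chain of equivalences. The one device we add is a
second copy of each prime, which makes the normal points an up-set. As the model is
finite, decidability follows at once.

Most of our tools are old. Passing to a finite algebra generated by subformulas goes
back to McKinsey \cite{McKinsey}, and representing a finite distributive lattice by
its primes to Birkhoff \cite{Birkhoff}. Kozen and Parikh \cite{KozenParikh} prove
completeness of dynamic logic by defining a finite model directly in terms of
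provability, and ternary relations between irreducible elements are used in
\cite{DGP}. The closest finite model results we know of are those for weak relevant
logics \cite{Fine} and for distributive residuated groupoids
\cite{Buszkowski,HanikovaHorcik}. Using a conjunction of identities in place of a
truth constant is an idea of Anderson and Belnap \cite{AndersonBelnap}. Our anchor
is a finite version of Sedl\'ar's. No result of these works is assumed below.

Section~\ref{sec:logic} recalls the semantics of relevant TEL.
Section~\ref{sec:ax} presents the axiom system, proves it sound and restates it in
terms of lattices. Completeness is proved in Section~\ref{sec:compl}, and
Section~\ref{sec:concl} concludes.

\section{Relevant TEL}\label{sec:logic}

The definitions in this section are those of \cite{Sedlar}. We write $\sqsubseteq$
for the order of a frame, keeping $\leq$ for provable implication.

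\begin{definition}
\emph{Formulas} are built from a countably infinite set of variables by
\[
\f ::= p \mid \neg\f \mid \f\land\f \mid \f\lor\f \mid \f\to\f
\mid \Box\f \mid \A\f \mid \Boxc\f .
\]
For a fixed variable $p$, let $\bot := \A p \land \neg\A p$ and
$\top := \A p \lor \neg\A p$.
\end{definition}

\begin{definition}
An \emph{RM up-space} $\langle X, \sqsubseteq, N, R, {}^{*}, \topo\rangle$ consists
of a pre-ordered set $\langle X,\sqsubseteq\rangle$, an up-set $N \subseteq X$, a
relation $R \subseteq X^3$, a map ${}^{*}\colon X \to X$ and a topology $\topo$ on
$X$ whose members are up-sets, such that:
\begin{itemize}\setlength{\itemindent}{6mm}\setlength{\itemsep}{0pt}
\item[(RM1)] $x \in N$ and $Rxyz$ imply $y \sqsubseteq z$;
\item[(RM2)] every $y$ has some $x \in N$ with $Rxyy$;
\item[(RM3)] $Rxyz$, $x' \sqsubseteq x$, $y' \sqsubseteq y$ and $z \sqsubseteq z'$
imply $Rx'y'z'$;
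\item[(RM4)] $x \sqsubseteq y$ implies $y^{*} \sqsubseteq x^{*}$;
\item[(RM5)] $x^{**} = x$.
\end{itemize}
\end{definition}

\begin{definition}
An \emph{RM up-model} adds to an RM up-space a valuation $\val$ sending variables to
up-sets. Truth sets are given by $\sem{p} = \val(p)$, by intersection and union for
$\land$ and $\lor$, and by
\begin{gather*}
\sem{\f\to\psi} = \{ x \mid \text{for all } y,z\text{, if } Rxyz \text{ and }
y \in \sem{\f} \text{, then } z \in \sem{\psi} \},\\
\sem{\neg\f} = \{ x \mid x^{*} \notin \sem{\f} \}, \qquad
\sem{\Box\f} = \Int\,\sem{\f}, \qquad
\sem{\Boxc\f} = \Int (X \setminus \sem{\f}),\\
\sem{\A\f} = X \text{ if } \sem{\f} = X, \text{ and } \sem{\A\f} = \emptyset
\text{ otherwise}.
\end{gather*}
A formula $\f$ is \emph{valid} in a model if $N \subseteq \sem{\f}$, and in a space
if it is valid in every model on that space.
\end{definition}

\section{Axiomatisation of Relevant TEL}\label{sec:ax}

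\begin{definition}
The system $\BS$ has the axioms and rules of Figure~\ref{fig:system}. A
\emph{theorem} is a formula provable in it.
\end{definition}

This is the system of \cite{Sedlar}. The consequent of (15) is printed there as
$\heartsuit\heartsuit\psi$, an evident misprint for $\heartsuit\heartsuit\f$.

\begin{figure}[t]
\centering\small
\begin{tabular}{rl@{\qquad}rl}
(1) & $\f\to\f$
 & (7) & $\neg\neg\f\to\f$\\
(2) & $\f\land\psi\to\f$, \ $\f\land\psi\to\psi$
 & (8) & $\f,\ \f\to\psi \Longrightarrow \psi$\\
(3) & $\f\to\f\lor\psi$, \ $\psi\to\f\lor\psi$
 & (9) & $\f,\ \psi \Longrightarrow \f\land\psi$\\
(4) & $(\f\to\psi)\land(\f\to\chi)\to(\f\to\psi\land\chi)$
 & (10) & $\f\to\neg\psi \Longrightarrow \psi\to\neg\f$\\
(5) & $(\f\to\chi)\land(\psi\to\chi)\to(\f\lor\psi\to\chi)$
 & (11) & $\f\to\psi \Longrightarrow (\chi\to\f)\to(\chi\to\psi)$\\
(6) & $\f\land(\psi\lor\chi)\to(\f\land\psi)\lor(\f\land\chi)$
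 & (12) & $\f\to\psi \Longrightarrow (\psi\to\chi)\to(\f\to\chi)$\\[3mm]
(13) & $\heartsuit\f\land\heartsuit\psi\to\heartsuit(\f\land\psi)$
 & (22) & $\A\f\land\neg\A\f\to\psi$\\
(14) & $\heartsuit\f\to\f$
 & (23) & $\f\to\A\psi\lor\neg\A\psi$\\
(15) & $\heartsuit\f\to\heartsuit\heartsuit\f$
 & (24) & $\A\f\to(\neg\A\f\to\psi)$\\
(16) & $\f\to\psi \Longrightarrow \heartsuit\f\to\heartsuit\psi$
 & (25) & $\neg\A\f\to(\A\f\to\psi)$\\
(17) & $\neg\A\f\to\A\neg\A\f$
 & (26) & $\A\f\to(\psi\to\A\f)$\\
(18) & $\A(\f\to\psi)\to(\A\f\to\A\psi)$
 & (27) & $\neg\A\f\to(\psi\to\neg\A\f)$\\
(19) & $\Boxc\f\to\Box\Boxc\f$
 & (28) & $\A\f\to\Box\A\f$\\
(20) & $\Boxc\f\land\f\to\bot$
 & (29) & $\neg\A\f\to\Box\neg\A\f$\\
(21) & $\Box\psi\land\f\to\bot \Longrightarrow \Box\psi\to\Boxc\f$ & &
\end{tabular}
\caption{The system $\BS$. Here $\heartsuit \in \{\Box,\A\}$, and $\land$, $\lor$
bind more tightly than $\to$.}\label{fig:system}
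\end{figure}

\begin{lemma}\label{lem:sound}
Every theorem is valid in all RM up-spaces.
\end{lemma}
\begin{proof}
Fix a model. By induction, all truth sets are up-sets; we use (RM3) for $\to$ and
(RM4) for $\neg$. Hence, by (RM1) and (RM2), $\f\to\psi$ is valid in the model iff
$\sem{\f}\subseteq\sem{\psi}$. Read in this way, (1)--(6), (8), (9), (11) and (12)
are immediate from the truth clauses, and (7) and (10) follow from (RM5). Items
(13)--(16) hold since $\Box$ and $\A$ are the interior operators of $\topo$ and of
$\{\emptyset,X\}$.

The set $\sem{\A\f}$ is $\emptyset$ or $X$, and $\sem{\neg\A\f}$ is its complement.
Moreover, an implication holds everywhere if its antecedent holds nowhere or its
consequent holds everywhere. This gives (17) and (22)--(29). If $\A(\f\to\psi)$
holds somewhere, then $\sem{\f}\subseteq\sem{\psi}$, so $\A\f$ holds nowhere or
$\A\psi$ holds everywhere. This gives (18). Finally, (19)--(21) hold since
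$\sem{\bot}=\emptyset$ and $\sem{\Boxc\f}$ is the largest open set disjoint from
$\sem{\f}$.
\end{proof}

For completeness, it is convenient to read the system as a list of facts about an
order.

\begin{definition}
Write $\f\leq\psi$ if $\f\to\psi$ is a theorem. This is a pre-order by (1), (8) and
(12). Let $L$ be the poset obtained by identifying $\f$ and $\psi$ whenever
$\f\leq\psi\leq\f$; we do not distinguish a formula from its class. An element $a$
is \emph{open} if $a\leq\Box a$, and \emph{global} if $a\leq\A a$.
\end{definition}

\begin{lemma}\label{lem:alg}
The connectives are well defined on $L$, and the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $L$ is a distributive lattice with bounds $\bot$ and $\top$, the map $\neg$ is
an order-reversing involution, and the theorems form a filter.
\item The global elements include $\top$ and are closed under $\land$ and $\neg$,
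and $\A a$ is the greatest global element below $a$. Every global $h$ is open and
satisfies, for all $a$,
\[
h\land\neg h=\bot,\qquad h\lor\neg h=\top,\qquad
h\leq\neg h\to a,\qquad h\leq a\to h .
\]
\item Implication is antitone in its first argument and monotone in its second. For
finite, possibly empty, families,
$\bigl(\bigvee_i a_i\bigr)\to\bigl(\bigwedge_j b_j\bigr)=\bigwedge_{i,j}(a_i\to b_j)$.
\item The open elements form a bounded sublattice of $L$. The greatest open element
below $a$ is $\Box a$, and the greatest open element $b$ with $b\land a=\bot$ is
$\Boxc a$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The distributive lattice laws are (2)--(6), given (8) and (9); these two rules
also make the theorems a filter. The bounds come from (22) and (23). Applying (10)
to $\neg a\leq\neg a$ and using (7), we get $a=\neg\neg a$. So $a\leq b$ implies
$a\leq\neg\neg b$, whence $\neg b\leq\neg a$ by (10). The connectives $\to$, $\Box$
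and $\A$ are well defined by (11), (12) and (16).

2. By (14)--(16), $\A a$ is the greatest global element below $a$; in particular,
$h=\A h$ for global $h$. Closure under $\land$ and $\neg$ is then (13) and (17). The
element $\bot$ is trivially global, hence so is $\top=\neg\bot$. The remaining
claims are (28), (22), (23), (24) and (26).

3. The first claim is (11) and (12). Together with (4) and (5), it yields the
identity for non-empty families. For empty ones, Claim~2 with $h=\top$ gives
$\bot\to a=\top=a\to\top$.

4. Open elements are closed under $\land$ by (13) and under $\lor$ by (16), and the
bounds are open by Claim~2. The description of $\Box a$ is (14)--(16). That of
$\Boxc a$ is (19)--(21), as $b=\Box b$ for open $b$. It also shows that $\Boxc$ is
well defined.
\end{proof}

\section{Completeness}\label{sec:compl}

Throughout this section, $\chi$ is a formula with $n$ subformulas that is not a
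theorem. Let $D$ be the bounded sublattice of $L$ generated by the subformulas of
$\chi$ and their negations. Each element of $D$ is a join of meets of generators, so
$D$ is finite. By the De Morgan laws, $D$ is closed under $\neg$. It need not be
closed under the other connectives, which are always computed in $L$.

\begin{definition}
An element $x\in D$ is a \emph{prime} if $x\neq\bot$ and, for $a,b\in D$,
$x\leq a\lor b$ implies $x\leq a$ or $x\leq b$. For a prime $x$, put
\[
\bar x:=\bigvee\{a\in D\mid x\nleq a\},\qquad x^{*}:=\neg\bar x .
\]
Let $\tau:=\bigwedge_{a\in D}(a\to a)$; this element of $L$ is a theorem. A prime
$x$ is \emph{normal} if $\tau\land x\nleq\bar x$.
\end{definition}

The letters $w,x,y,z$ now range over primes. By distributivity, an element of $D$
that is neither $\bot$ nor prime is the join of two smaller elements of $D$. The
next lemma is standard.

\begin{lemma}\label{lem:primes}
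Let $a\in D$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $x\nleq a$ iff $a\leq\bar x$. In particular, $x\nleq\bar x$.
\item $a=\bigvee\{x\mid x\leq a\}=\bigwedge\{\bar x\mid x\nleq a\}$.
\item $x^{*}\leq a$ iff $x\nleq\neg a$. Moreover, $x^{*}$ is a prime, $x^{**}=x$,
and $y\leq x$ implies $\bar y\leq\bar x$ and $x^{*}\leq y^{*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Primeness gives $x\nleq\bar x$, and the equivalence follows from the definition
of $\bar x$.

2. The first identity holds by induction on $a$ in the finite order $D$. The meet is
above $a$ by Claim~1. A prime $x$ below the meet is below $a$, since otherwise
$x\leq\bar x$. So the meet is below $a$ by the first identity.

3. We have $\neg\bar x\leq a$ iff $\neg a\leq\bar x$ iff $x\nleq\neg a$. Hence
$x^{*}\nleq\bot$, and $x^{*}\leq a\lor b$ iff $x\nleq\neg a\land\neg b$ iff
$x^{*}\leq a$ or $x^{*}\leq b$. So $x^{*}$ is a prime. Using the equivalence twice,
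$x^{**}\leq a$ iff $x\leq a$, so $x^{**}=x$. The last claim is immediate from the
definitions.
\end{proof}

\begin{lemma}\label{lem:normal}
If $c\in L$ is not a theorem, then $x\nleq c$ for some normal prime $x$.
\end{lemma}
\begin{proof}
Since $\tau\land\top\nleq c$, there is a minimal $e\in D$ with $\tau\land e\nleq c$.
Then $e\nleq c$, so $e\neq\bot$. By distributivity and minimality, $e$ is not the
join of two smaller elements of $D$, so it is a prime. As $e\land\bar e<e$,
minimality gives $\tau\land e\land\bar e\leq c$. This rules out
$\tau\land e\leq\bar e$.
\end{proof}

The condition $x\nleq y\to\bar z$ will serve as our ternary relation. Neither this
relation nor the star crosses the boundary of a global element.

\begin{lemma}\label{lem:global}
Let $h\in D$ be global.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Each prime is below exactly one of $h$ and $\neg h$. Hence $x\leq h$ iff
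$x^{*}\leq h$.
\item If $x\nleq y\to\bar z$, then $x,y,z$ are all below $h$ or all below $\neg h$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Use $h\lor\neg h=\top$ and $h\land\neg h=\bot$, and then
Lemma~\ref{lem:primes}(3).

2. As $\neg h$ is global too, we may assume $x\leq h$. If $y\nleq h$, then
$y\leq\neg h$, so $x\leq h\leq\neg h\to\bar z\leq y\to\bar z$. If $z\nleq h$, then
$h\leq\bar z$, so $x\leq h\leq y\to h\leq y\to\bar z$. Both contradict the
assumption.
\end{proof}

By Lemma~\ref{lem:normal}, we can fix a normal prime $w\nleq\chi$. Let the
\emph{anchor} $g$ be the meet of all global elements of $D$ above $w$. Then $g\in D$
is global and $w\leq g$. By Lemma~\ref{lem:global}(1), applied to $w$,
\begin{equation}\label{eq:anchor}
g\leq h\quad\text{or}\quad g\leq\neg h\qquad\text{for every global } h\in D.
\tag{$\dagger$}
\end{equation}

Our model consists of two copies of the primes below $g$. Copy $0$ is ordered by
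logical strength and supplies witnesses for implications. Copy $1$ holds the normal
points and is ordered discretely, so that they automatically form an up-set.

\begin{definition}\label{def:model}
Let $X:=\{x_i\mid x\leq g,\ i\in\{0,1\}\}$, where $x_i$ is the pair
$\langle x,i\rangle$. For $a\in D$, let $|a|:=\{x_i\in X\mid x\leq a\}$. The
structure $\bm{M}=\langle X,\sqsubseteq,N,R,{}^{*},\topo,\val\rangle$ is given by:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $x_i\sqsubseteq y_j$ iff $x_i=y_j$, or $i=j=0$ and $y\leq x$;
\item $N:=\{x_1\in X\mid x\text{ is normal}\}$;
\item $Rx_iy_jz_k$ iff $x\nleq y\to\bar z$ and, in case $x_i\in N$, also
$y_j\sqsubseteq z_k$;
\item $(x_i)^{*}:=(x^{*})_i$;
\item $\topo:=\{\,|a|\mid a\in D\text{ is open}\}$;
\item $\val(p):=|p|$ if $p$ occurs in $\chi$, and $\val(p):=\emptyset$ otherwise.
\end{itemize}
\end{definition}

Each $|a|$ is an up-set, and the map $a\mapsto|a|$ preserves meets, joins and bounds
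because the points come from primes. Applying Lemma~\ref{lem:primes}(2) to
$g\land a$, we obtain
\begin{equation}\label{eq:incl}
|a|\subseteq|b|\quad\text{iff}\quad g\land a\leq b\qquad\text{for all } a,b\in D.
\tag{$\ddagger$}
\end{equation}

\begin{lemma}\label{lem:model}
$\bm{M}$ is an RM up-model.
\end{lemma}
\begin{proof}
Clearly $\sqsubseteq$ is a partial order and $N$ is an up-set. By
Lemma~\ref{lem:alg}(4), $\topo$ is a finite bounded lattice of up-sets, hence a
topology. The star maps $X$ to $X$ by Lemma~\ref{lem:global}(1), and it satisfies
(RM4) and (RM5) by Lemma~\ref{lem:primes}(3). (RM1) holds by definition.

(RM2) Let $y_j\in X$. Since $y\nleq\bar y$, the element $y\to\bar y$ is not a
theorem. Lemma~\ref{lem:normal} gives a normal $x\nleq y\to\bar y$, and $x\leq g$ by
Lemma~\ref{lem:global}. So $x_1\in N$ and $Rx_1y_jy_j$.

(RM3) Let $Rx_iy_jz_k$, $x'_{i'}\sqsubseteq x_i$, $y'_{j'}\sqsubseteq y_j$ and
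$z_k\sqsubseteq z'_{k'}$. Then $x\leq x'$, $y\leq y'$ and
$\overline{z'}\leq\bar z$. So $x'\leq y'\to\overline{z'}$ would imply
$x\leq y\to\bar z$, which is false. If $x'_{i'}\in N$, then $x_i=x'_{i'}\in N$, and
so $y'_{j'}\sqsubseteq y_j\sqsubseteq z_k\sqsubseteq z'_{k'}$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
In $\bm{M}$, we have $\sem{\f}=|\f|$ for every subformula $\f$ of $\chi$.
\end{lemma}
\begin{proof}
We argue by induction on $\f$, noting that $\f$ and its subformulas lie in $D$.
Variables, $\land$ and $\lor$ are immediate, and $\neg$ is
Lemma~\ref{lem:primes}(3). In the remaining cases, $\sem{a}=|a|$ and $\sem{b}=|b|$
by the induction hypothesis.

(i) $\f=a\to b$. Let $x\leq a\to b$, $Rx_iy_jz_k$ and $y\leq a$. If $z\nleq b$, then
$b\leq\bar z$, so $x\leq a\to b\leq y\to\bar z$, contradicting $Rx_iy_jz_k$. Hence
$|\f|\subseteq\sem{\f}$.

Conversely, let $x_i\in X$ and $x\nleq a\to b$, so that $a\to b\leq\bar x$. Put
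$s:=\tau\land x$ if $x_i\in N$, and $s:=x$ otherwise. In both cases $s\nleq\bar x$,
so $s\nleq a\to b$. By Lemmas~\ref{lem:primes}(2) and~\ref{lem:alg}(3),
\[
a\to b=\bigwedge\{\,y\to\bar z\mid y\leq a,\ z\nleq b\,\}.
\]
Thus $s\nleq y\to\bar z$ for some $y\leq a$ and $z\nleq b$. Then
$x\nleq y\to\bar z$, and $y,z\leq g$ by Lemma~\ref{lem:global}. If $x_i\in N$, then
also $z\leq y$: otherwise $y\leq\bar z$, and $s\leq\tau\leq y\to y\leq y\to\bar z$.
So $Rx_iy_0z_0$, with $y_0\in|a|$ and $z_0\notin|b|$. Hence $x_i\notin\sem{\f}$.

(ii) $\f=\Box a$. If $u\in D$ is open, then so is $g\land u$. By \eqref{eq:incl} and
Lemma~\ref{lem:alg}(4),
\[
|u|\subseteq|a|\iff g\land u\leq a\iff g\land u\leq\Box a\iff|u|\subseteq|\Box a|.
\]
As $|\Box a|\in\topo$, it is the largest open subset of $|a|$.

(iii) $\f=\Boxc a$. In the same way, for open $u\in D$,
\[
|u|\cap|a|=\emptyset\iff g\land u\land a=\bot\iff g\land u\leq\Boxc a
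\iff|u|\subseteq|\Boxc a|.
\]
As $|\Boxc a|\in\topo$, it is the largest open set disjoint from $|a|$.

(iv) $\f=\A a$. Since $g$ is global, \eqref{eq:incl} and Lemma~\ref{lem:alg}(2) give
\[
|a|=X\iff g\leq a\iff g\leq\A a\iff|\A a|=X.
\]
If these conditions fail, then $g\leq\neg\A a$ by \eqref{eq:anchor}, and so
$|\A a|=\emptyset$.
\end{proof}

\begin{theorem}\label{thm:main}
The theorems of $\BS$ are exactly the formulas valid in all RM up-spaces. Moreover,
a non-theorem with $n$ subformulas fails to be valid in some RM up-model with at
most $2^{2n+1}$ points.
\end{theorem}
\begin{proof}
One inclusion is Lemma~\ref{lem:sound}. For a non-theorem $\chi$, take the model
$\bm{M}$ of Lemma~\ref{lem:model}. We have $w_1\in N$, and $w_1\notin\sem{\chi}$ by
Lemma~\ref{lem:truth}. Every prime is a meet of some of the at most $2n$ generators
of $D$, so $X$ has at most $2\cdot 2^{2n}$ points.
\end{proof}

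\begin{corollary}
$\BS$ has the finite model property and is decidable.
\end{corollary}
\begin{proof}
To decide whether $\chi$ is a theorem, evaluate it in all RM up-models within the
bound of Theorem~\ref{thm:main}. Up to isomorphism and the values of variables not
in $\chi$, there are finitely many, and they can be listed effectively.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have reproved Sedl\'ar's completeness theorem for relevant TEL inside a finite
lattice of formulas, and obtained decidability from the same construction. The
argument is modular. If $\Box$, $\Boxc$, their axioms and rules, and all mention of
open elements and topologies are deleted, what remains proves completeness and
decidability of $\mathsf{B}$ with the global modality. The completeness proof also
never uses (18), (25), (27) or (29), so these axioms are derivable from the rest of
the system.

Two questions remain. Firstly, we have not determined the complexity of $\BS$.
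Secondly, our ternary relation has only been shown to satisfy the frame conditions
of $\mathsf{B}$, and it would be useful to know for which stronger relevant logics
the construction can be adapted.

\begin{thebibliography}{99}\small

\bibitem{AndersonBelnap}
A.~R. Anderson and N.~D. Belnap (1959): Modalities in Ackermann's ``rigorous
implication''. \emph{Journal of Symbolic Logic} 24, 107--111.

\bibitem{Baltag}
A.~Baltag, N.~Bezhanishvili, A.~\"Ozg\"un and S.~Smets (2022): Justified belief,
knowledge, and the topology of evidence. \emph{Synthese} 200.

\bibitem{Birkhoff}
G.~Birkhoff (1937): Rings of sets. \emph{Duke Mathematical Journal} 3, 443--454.

\bibitem{Buszkowski}
W.~Buszkowski (2011): Interpolation and FEP for logics of residuated algebras.
\emph{Logic Journal of the IGPL} 19, 437--454.

\bibitem{DGP}
J.~M. Dunn, M.~Gehrke and A.~Palmigiano (2005): Canonical extensions and relational
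completeness of some substructural logics. \emph{Journal of Symbolic Logic} 70,
713--740.

\bibitem{Fine}
K.~Fine (1974): Models for entailment. \emph{Journal of Philosophical Logic} 3,
347--372.

\bibitem{HanikovaHorcik}
Z.~Hanikov\'a and R.~Hor\v{c}\'{\i}k (2014): The finite embeddability property for
residuated groupoids. \emph{Algebra Universalis} 72, 1--13.

\bibitem{KozenParikh}
D.~Kozen and R.~Parikh (1981): An elementary proof of the completeness of PDL.
\emph{Theoretical Computer Science} 14, 113--118.

\bibitem{McKinsey}
J.~C.~C. McKinsey (1941): A solution of the decision problem for the Lewis systems
S2 and S4, with an application to topology. \emph{Journal of Symbolic Logic} 6,
117--134.

\bibitem{Sedlar}
I.~Sedl\'ar (2026): Non-classical Topological Evidence Logic. \emph{Advances in
Modal Logic 2026}. arXiv:2606.31888.

\bibitem{StandeferFrench}
S.~Standefer and R.~French (2025): Universal necessity and deep classicality.
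\emph{Journal of Philosophical Logic} 54.

\end{thebibliography}

\end{document}
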